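# A Sharp Law for the Convergence of the Compact Genetic Algorithm to Local Optima

Claude

*Autonomous unpublished manuscript*

**Abstract**

The compact Genetic Algorithm (cGA) replaces the population of a genetic algorithm by a probability vector, which it updates with a learning step $\alpha$. Rastegar and Hariri stated that, for small $\alpha$, it converges to a local maximum of every injective pseudo-boolean function. They left non-injective functions and rates open. We show that the statement is false and determine the sharp law that replaces it. For every fixed length $n\ge6$, the worst-case probability of converging to a local maximum is $\exp(-\Theta(\alpha^{-1/2}))$. The lower bound holds for all functions, and it is attained by an explicit injective function with only one local maximum. We then show that a small margin restores the conclusion for all functions, injective or not, with exponential error bounds. If the step and the margin decrease slowly, the sampling distribution almost surely concentrates on a single connected set of local maxima.

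## 1 Introduction

A genetic algorithm stores what it has learned about a problem in a population. An Estimation of Distribution Algorithm (EDA) stores it in a probability distribution, which it alternately samples and updates. The simplest EDAs treat the bits as independent. They include Population-Based Incremental Learning (PBIL), the Univariate Marginal Distribution Algorithm (UMDA) and the compact Genetic Algorithm (cGA) (Harik et al., 1999). A survey is given in (Krejca and Witt, 2020).

One line of research studies these algorithms through deterministic limits. The stability of local optima was proved for a model of PBIL in (González et al., 2000) and for a model of the UMDA in (Zhang, 2004). In (Ollivier et al., 2017), PBIL and the cGA are obtained from a natural gradient flow. A second line treats the stochastic algorithm on particular problems. Examples are linear functions (Droste, 2006), OneMax and its variants (Sudholt and Witt, 2016) (Krejca and Witt, 2026), Jump (Doerr, 2021), and bits that are neutral or have a weak preference (Doerr and Zheng, 2020).

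Two papers are closest to this one. Theorem 3 of (Rastegar and Hariri, 2006) states that the cGA, started at $(0.5,\dots,0.5)$ with a small learning step, converges to a local maximum of every injective function. In (Rastegar, 2011), the probability of converging to the optimum is bounded from below for functions that are monotone in every bit. We know of no earlier counterexample to the first statement, and of no sharp bound for general functions.

We keep the length $n$ fixed, as Rastegar and Hariri do. Let $P_\alpha(g)$ be the probability that the cGA with step $\alpha$ converges to a local maximum of $g$. Our first main result (Theorem 3) is that, for $n\ge6$ and small $\alpha$,

$$e^{-C/\sqrt\alpha}\ \le\ \min_g P_\alpha(g)\ \le\ e^{-c/\sqrt\alpha}.$$

The upper bound is given by one injective function with a single local maximum. On this function, the success probability tends to zero as the step is reduced. Our second main result (Theorem 4) concerns the usual variant of the cGA in which the probabilities are kept away from 0 and 1. For this variant we prove that the algorithm reaches the local maxima and stays near them, with no assumption on $g$.

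Several ideas come from other fields. The invariant measure of Lemma 2 is a discrete counterpart of volume preservation in replicator dynamics (Eshel and Akin, 1983). Lemma 4 uses the truncation method of De Giorgi and Stampacchia (Stampacchia, 1965). For diffusions, exit time bounds that are uniform over incompressible drifts appear in (Berestycki et al., 2010) and (Iyer et al., 2010). Our example uses the classical fact that a time-reversing symmetry can force periodic orbits (Lamb and Roberts, 1998), and our exponential drift arguments follow (Hajek, 1982).

Section 2 describes the algorithm, and Section 3 gives the definitions and three lemmas. Section 4 proves a bound that holds for all functions, studies stability, and derives the convergence results. Section 5 lists the remaining questions.

## 2 The Compact Genetic Algorithm

Let $\Omega=\{0,1\}^n$, and let $g:\Omega\to\mathbb R$ be the function to be maximized. The state of the cGA is a configuration $p\in K=[0,1]^n$. It defines the distribution

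$$Pr(x|p)=\prod_{i=1}^n p_i^{x_i}(1-p_i)^{1-x_i},\qquad Pr(E|p)=\sum_{x\in E}Pr(x|p).$$

The learning step is $\alpha=1/(2N)$ for an integer $N\ge2$. We write $o=(\frac12,\dots,\frac12)$ in any dimension. Figure 1 gives the algorithm.

> *Step 1.* Put $k=0$ and $p(0)=o$.
>
> *Step 2.* Draw $X$ and $Y$ independently from $Pr(\cdot|p(k))$.
>
> *Step 3.* Put $(w,l)=(X,Y)$ if $g(X)\ge g(Y)$, and $(w,l)=(Y,X)$ otherwise.
>
> *Step 4.* Put $p(k+1)=p(k)+\alpha(w-l)$, increase $k$, and return to Step 2.

Figure 1: The cGA

A component that reaches 0 or 1 never changes again. To prevent this, one commonly truncates each component to an interval $[b,1-b]$ after the update (Krejca and Witt, 2020). We call this variant the *cGA with margin $b$*. We always assume that $b$ is a multiple of $\alpha$ and that $\alpha\le b\le\frac14$. Without this qualification, "the cGA" means the algorithm of Figure 1. We also allow other initial configurations whose components are multiples of $\alpha$.

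## 3 Problem Formulation

The letters $C$ and $c$ denote positive constants that depend only on $n$ and may change from line to line. We put

$$\Gamma=\sqrt b/\alpha .$$

Since $\Gamma\ge\alpha^{-1/2}$, every fixed power of $1/\alpha$ is at most $e^{C\Gamma}$.

**Definition 1.** Two solutions are *neighbors* if they differ in one bit. A solution is a *local maximum* if no neighbor has a larger value of $g$. The function is *unimodal* if it has exactly one local maximum.

**Definition 2.** A *summit* is a nonempty set $S\subseteq\Omega$, connected under the neighbor relation, such that $g$ is constant on $S$ and strictly smaller at every neighbor of $S$ outside $S$.

Distinct summits are disjoint, and they consist of local maxima. If $g$ is injective, the summits are exactly the single local maxima. From any solution, some path along which $g$ never decreases leads to a summit. Indeed, take a best solution reachable by such a path, and take its connected component in its level set.

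**Definition 3.** For $1\le d\le n$, the *box* and its *interior* are

$$B_d=([b,1-b]\cap\alpha\mathbb Z)^d,\qquad B_d^\circ=((b,1-b)\cap\alpha\mathbb Z)^d .$$

The *corner* of $x\in\Omega$ is the point $x^b\in B_n$ with components $b+(1-2b)x_i$.

**Definition 4.** Let $\rho(t)=(t(1-t))^{-1/2}$, and give $p\in B_d$ the mass $\mu(p)=\prod_i\alpha\rho(p_i)^2$. For an *edge* $e=\{p,p+\alpha e_i\}$ of $B_d$, where $e_i$ is the $i$th unit vector, put

$$\nu(e)=\prod_{j\ne i}\alpha\rho(p_j)^2,\qquad \rho(e)=\max\{\rho(p_i),\rho(p_i+\alpha)\}.$$

The *perimeter* $\mathrm{Per}(A)$ of $A\subseteq B_d^\circ$ is the sum of $\nu(e)\rho(e)$ over the edges with exactly one end in $A$.

**Lemma 1.** Let $\kappa(x,y)=1+\mathrm{sgn}(g(x)-g(y))$. At the configuration $p$, the event $(w,l)=(x,y)$ has probability $\kappa(x,y)Pr(x|p)Pr(y|p)$, and

$$f(p):=\mathbb E[w-l]=\mathbb E\big[(X-Y)\,\mathrm{sgn}(g(X)-g(Y))\big].\tag{1}$$

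If $g$ is injective and $\mathrm{rk}(x)\in\{1,\dots,2^n\}$ is the rank of $x$ in increasing order of $g$, then

$$f_i(o)=2\cdot4^{-n}\Big(\sum_{x_i=1}\mathrm{rk}(x)-\sum_{x_i=0}\mathrm{rk}(x)\Big).\tag{2}$$

For every $E\subseteq\Omega$,

$$\mathrm{Cov}(X_i,1_E(X))=p_i(1-p_i)\,\partial_iPr(E|p),\qquad \partial_iPr(E|o)=2^{1-n}\sum_{x\in E}(2x_i-1).\tag{3}$$

**Proof.** The number of ordered samples that give winner $x$ and loser $y$ is $\kappa(x,y)$. This gives the first statement, and (1) follows because $\mathbb E[X-Y]=0$. By symmetry, $f_i(o)=\mathbb E[(2X_i-1)\,\mathrm{sgn}(g(X)-g(Y))]$. Since $\sum_y\mathrm{sgn}(g(x)-g(y))=2\,\mathrm{rk}(x)-1-2^n$, we obtain (2). Differentiating the product $Pr(x|p)$ gives (3). ⋄

We write $f^g$ for $f$ when the function has to be named.

**Lemma 2.** Consider the cGA for any function on $\{0,1\}^d$. Write $p'=p+\alpha(x-y)$ and

$$Q(p,x,y)=\mu(p)\kappa(x,y)Pr(x|p)Pr(y|p).$$

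If $\varphi:B_d\to\mathbb R$ vanishes outside $B_d^\circ$, then

$$\sum Q(p,x,y)\big(\varphi(p)-\varphi(p')\big)=0,\tag{4}$$

where the sum runs over all triples $(p,x,y)$ with $p,p'\in B_d$.

**Proof.** Fix $x$ and $y$. If $x_i\ne y_i$, position $i$ contributes the factor $\alpha\rho(p_i)^2p_i(1-p_i)=\alpha$ to $Q$. So $Q$ does not depend on the components that move, and $Q(p,x,y)=Q(p',x,y)$. Every $q\in B_d^\circ$ occurs once as $p$ and once as $p'$, because $q\pm\alpha(x-y)\in B_d$. These two contributions cancel. ⋄

**Lemma 3.** Every nonempty $A\subseteq B_d^\circ$ satisfies

$$\mathrm{Per}(A)\ge c\,\max\{\mu(A)^{1-1/d},\ \mu(A)^2\}.$$

**Proof.** Let $\ell$ be a line of the box in direction $i$ that meets $A$. Its edges have a common weight $\nu(\ell)$. Let $r(\ell)$ be the largest value of $\rho(p_i)$ on $A\cap\ell$. Start from a point attaining this value and walk toward the nearer end of $\ell$. Then $\rho$ increases, and we leave $A$ through an edge with $\rho(e)\ge r(\ell)$. Summing over all lines that meet $A$, in all directions, gives

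$$\mathrm{Per}(A)\ge\sum_\ell\nu(\ell)r(\ell),\qquad r(\ell)\ge2.\tag{5}$$

For $d\ge2$, the inequality of (Loomis and Whitney, 1949) says that the $(d-1)$th power of the volume of a set is at most the product of the volumes of its $d$ coordinate projections. It applies to $\mu$: replace each coordinate value $t$ by an interval of length $\alpha\rho(t)^2$. By (5), each projection of $A$ has mass at most $\mathrm{Per}(A)$. Hence $\mu(A)^{1-1/d}\le\mathrm{Per}(A)$. For $d=1$, this follows directly from (5).

For the second bound, note that $\rho(t)^2=1/t+1/(1-t)$, and that $\rho(t)\le R$ implies $t,1-t\ge R^{-2}$. Comparison with an integral gives

$$\sum_{t\in B_1:\ \rho(t)\le R}\alpha\rho(t)^2\le2+4\log R\le7\log R\qquad(R\ge2).\tag{6}$$

Take $R=3+\mathrm{Per}(A)$. The points with $\rho(p_i)\le R$ for all $i$ have total mass at most $(7\log R)^d$. Every other point of $A$ lies on a line with $r(\ell)>R$. For such a line,

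$$\mu(A\cap\ell)\le7\nu(\ell)\log r(\ell)\le7\nu(\ell)r(\ell)\frac{\log R}{R}.$$

By (5), we get $\mu(A)\le(7\log R)^d+7\log R$. If $\mathrm{Per}(A)\ge1$, this is at most $C\,\mathrm{Per}(A)^{1/2}$. If $\mathrm{Per}(A)<1$, then $d\ge2$, and the first bound gives $\mu(A)\le\mathrm{Per}(A)^{1/2}$. ⋄

## 4 Analysis of the Compact Genetic Algorithm

The analysis has two stages. We first bound the probability of reaching a summit without leaving the box. We then study the Ordinary Differential Equation (ODE) $\dot p=f(p)$ and turn its Lyapunov functions into bounds for the Markov process.

**Lemma 4.** Let $\delta=(1-b)^{2n}$ and $d\le n$. Run the cGA for any function on $\{0,1\}^d$ from $p\in B_d$, and let $\tau$ be its first time outside $B_d^\circ$. With the convention $\delta^\infty=0$,

$$\mathbb E_p[\delta^\tau]\ge e^{-C\Gamma}.$$

**Proof.** Put $u(p)=-\log\mathbb E_p[\delta^\tau]$ and $\lambda=1/\delta-1$, so that $\lambda\le Cb$. The function $u$ is finite, since repeating one pair of distinct samples leads out of $B_d^\circ$. It is nonnegative and vanishes outside $B_d^\circ$. Conditioning on the first iteration gives

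$$\sum_{x,y}Q(p,x,y)\big(e^{u(p)-u(p')}-1\big)=\lambda\mu(p)\qquad(p\in B_d^\circ).\tag{7}$$

For $t\ge0$, let $A_t=\{u>t\}$ and $m(t)=\mu(A_t)$. Fix $t$ and put $\varphi=\max\{u-t,0\}$. If $p\in A_t$, then $\varphi(p)-\varphi(p')\le u(p)-u(p')$. If $p\notin A_t$, then $\varphi(p)-\varphi(p')\le0$. Thus (7) gives $\sum Q\,(e^{\varphi(p)-\varphi(p')}-1)\le\lambda m(t)$, with the sum taken as in (4). Subtracting (4), we obtain

$$\sum Q(p,x,y)\,\psi\big(\varphi(p)-\varphi(p')\big)\le\lambda m(t),\tag{8}$$

where $\psi(s)=e^s-1-s\ge\frac13\min\{s^2,|s|\}$.

All terms in (8) are nonnegative, so we may keep only those in which $x$ and $y$ are neighbors. Since $\kappa(x,y)+\kappa(y,x)=2$, the total weight $Q$ of the moves across an edge $e=\{p,p+\alpha e_i\}$, in both directions, is

$$2\alpha\nu(e)\prod_{j\ne i}\big(p_j^2+(1-p_j)^2\big)\ge2^{2-d}\alpha\nu(e).$$

Let $\varphi_e$ be the absolute difference of $\varphi$ across $e$. It follows that

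$$\sum_e\nu(e)\min\{\varphi_e^2,\varphi_e\}\le C\,\frac b\alpha\,m(t).\tag{9}$$

For $s\ge0$ and $0<a\le1$, we have $s\le a+\min\{s^2,s\}/a$. The choice $a=\frac12\sqrt b\,\rho(e)\le1$ yields

$$\rho(e)\varphi_e\le\tfrac12\sqrt b\,\rho(e)^2+\frac2{\sqrt b}\min\{\varphi_e^2,\varphi_e\}.$$

An edge with $\varphi_e>0$ has an end $p\in A_t$. Since $\rho^2$ changes by a factor of at most 2 along an edge, $\nu(e)\rho(e)^2\le2\mu(p)/\alpha$. Each point lies on at most $2d$ edges. Summing over the edges with $\varphi_e>0$ and using (9), we get

$$\int_t^\infty\mathrm{Per}(A_s)\,ds=\sum_e\nu(e)\rho(e)\varphi_e\le C\Gamma\,m(t).\tag{10}$$

The equality holds because $\varphi_e$ is the length of the set of $s\ge t$ for which $e$ has exactly one end in $A_s$.

Suppose that $m(t)\le2^j$ and $m(t+r)>2^{j-1}$, where $j\in\mathbb Z$ and $r>0$. Lemma 3 and (10) give $r\le C_1\Gamma\min\{2^{j/d},2^{-j}\}$. Let $r_j$ be twice this bound. Then $m(t)\le2^j$ implies $m(t+r_j)\le2^{j-1}$. Iterating from $t=0$ and a large enough $j$, we see that $m$ vanishes at $\sum_{j\in\mathbb Z}r_j\le C\Gamma$. Hence $u\le C\Gamma$. ⋄

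**Theorem 1.** Let $g$ be arbitrary and $p(0)\in B_n$. With probability at least $e^{-C\Gamma}$, the cGA reaches the corner of a point of a summit within $C\alpha^{-3/2}$ iterations and without leaving $B_n$.

**Proof.** For $E\subseteq B_n$, let $\sigma$ be the hitting time of $E$, and put

$$M(p,E)=\mathbb E_p\big[(1-b)^\sigma;\ \sigma<\infty\text{ and }p(k)\in B_n\text{ for all }k\le\sigma\big].$$

The strong Markov property gives

$$M(p,E')\ge M(p,E)\min_{q\in E}M(q,E').\tag{11}$$

Suppose that the components in a set $I$, with $|I|\le n-1$, lie in $\{b,1-b\}$. With probability $(1-b)^{2|I|}$, both samples take the more likely bit at every position of $I$. Given this event, these components stay fixed, and the others perform one iteration of the cGA for the corresponding restriction of $g$. Therefore a path of length $k$ that has probability $P$ for the restricted cGA is followed by the full cGA with probability at least

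$$(1-b)^{(2n-2)k}P.\tag{12}$$

*Reaching a corner.* Suppose that $p$ is not a corner, and let $I$ consist of all its components in $\{b,1-b\}$. At the time $\tau$ of Lemma 4, the restricted process is still in its box and has one more such component. Let $E$ be the set of configurations of $B_n$ with more than $|I|$ such components. By (12),

$$M(p,E)\ge\mathbb E[(1-b)^{(2n-1)\tau}]\ge e^{-C\Gamma}.$$

At most $n$ stages of this kind lead to a corner.

*Moving between corners.* Let $x,y$ be neighbors with $g(y)\ge g(x)$. We claim that $M(x^b,\{y^b\})\ge e^{-C\Gamma}$. By symmetry, assume that $x_i=0$ and $y_i=1$. Let $I$ consist of all positions other than $i$.

If $g(y)>g(x)$, the restricted process moves from $t$ to $t+\alpha$ with probability $2t(1-t)$ and otherwise stays. Its passage time $\sigma'$ from $b$ to $1-b$ is a sum of independent geometric variables. With $\lambda=1/\delta-1$, (6) gives

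$$\mathbb E[\delta^{\sigma'}]=\prod_{t\in B_1,\ t<1-b}\big(1+\tfrac12\lambda\rho(t)^2\big)^{-1}\ge\exp\Big(-C\,\frac{b\log(1/b)}\alpha\Big)\ge e^{-C\Gamma}.$$

The claim follows from (12).

If $g(y)=g(x)$, the restricted process moves by $+\alpha$ and by $-\alpha$ with probability $t(1-t)$ each. It is symmetric about $\frac12$ and satisfies detailed balance with respect to $\mu$. Give a path of length $k$ and probability $P$ the weight $\delta^kP$. By Lemma 4 and symmetry, the paths from $\frac12$ that end by leaving $B_1^\circ$ at $1-b$ have total weight at least $\frac12e^{-C\Gamma}$. The same holds for the paths that leave at $b$. Reversing one of the latter multiplies its weight by $\mu(\frac12)/\mu(b)\ge b$.

Concatenate a reversed path from $b$ to $\frac12$ with a path from $\frac12$ to $1-b$. The resulting paths stay in $B_1$ and visit $1-b$ only at their end. Counted with multiplicity, they have total weight at least $\frac b4e^{-2C\Gamma}$. A path of length $k$ arises at most $k$ times, and $k(1-b)^k\le1/b$. So the sum of $(1-b)^{(2n-1)k}P$ over the distinct paths is at least $\frac{b^2}4e^{-2C\Gamma}$. The claim again follows from (12).

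*Conclusion.* From any solution, fewer than $2^n$ moves that do not decrease $g$ lead to a summit. Let $E$ be the set of corners of points of summits. By (11), $M(p(0),E)\ge e^{-C_2\Gamma}$ for a constant $C_2$. The event $\sigma>(C_2\Gamma+1)/b$ contributes at most $e^{-C_2\Gamma-1}$ to this expectation. Since $\Gamma/b\le\alpha^{-3/2}$, the theorem follows. ⋄

### 4.1 Stationary Configurations and the Stability Property

Summits attract the ODE, but the ODE can also be trapped far from them. For a summit $S$, define

$$\eta(p)=1-Pr(S|p),\qquad D(p)=\sum_ip_i(1-p_i)(\partial_i\eta(p))^2 .$$

The trap is built from the functions $h$ on four bits and $r$ on five bits given in Table 1.

| $x$ | $h(x)$ | $r(0,x)$ | $r(1,x)$ | $x$ | $h(x)$ | $r(0,x)$ | $r(1,x)$ |
|---|---|---|---|---|---|---|---|
| 0000 | 2 | 25 | 8 | 1000 | 14 | 26 | 28 |
| 0001 | −8 | 14 | 5 | 1001 | −12 | 20 | 3 |
| 0010 | −7 | 16 | 12 | 1010 | −11 | 22 | 29 |
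| 0011 | 3 | 17 | 2 | 1011 | 15 | 7 | 30 |
| 0100 | 4 | 24 | 10 | 1100 | 13 | 11 | 18 |
| 0101 | −6 | 23 | 21 | 1101 | −10 | 13 | 15 |
| 0110 | −5 | 9 | 19 | 1110 | −9 | 6 | 1 |
| 0111 | 16 | 27 | 32 | 1111 | 1 | 4 | 31 |

Table 1: The functions $h$ and $r$, where $x=x_1x_2x_3x_4$

For $z=(z_0,x)\in\{0,1\}^5$, let $g_0(z)=(2z_0-1)h(x)$. Let $U=\{z:r(z)\ge19\}$. Define $G$ on six bits by

$$G(z,0)=g_0(z),\qquad G(z,1)=\begin{cases}r(z)&\text{if }z\in U,\\ r(z)-35&\text{if }z\notin U.\end{cases}\tag{13}$$

We write a configuration for $G$ as $(\pi,t)$, where $\pi\in[0,1]^5$ and $t$ is the sixth component.

**Theorem 2.**

1. There is $\varepsilon_0\in(0,1)$, depending only on $n$, such that for every $g$ and every summit $S$,
$$\nabla\eta\cdot f\le-D\le-\eta^2\quad\text{whenever }\eta\le\varepsilon_0 .$$

2. The function $G$ is injective and unimodal. For its ODE, the configuration $(o,0)$ is stationary, and periodic orbits fill a nonempty open subset of the face $t=0$.

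3. There are $\varrho\in(0,\frac18)$ and a smooth function $\Phi$ on $\{|\pi-o|\le2\varrho\}\times[0,1]$ with the following properties. We have $\Phi(o,\frac12)=\frac12$, and $\Phi\ge1$ where $|\pi-o|\ge\varrho$. On the set $\mathcal R=\{\Phi<\frac34\}$,
$$\nabla\Phi\cdot f^G\le0\qquad\text{and}\qquad f^G_6\le-t/32 .$$

**Proof.**

*Part 1.* The case $S=\Omega$ is trivial, so assume that $S\ne\Omega$. There are finitely many weak orders on $\Omega$, and $K$ is compact. It therefore suffices to prove the inequalities for a fixed $g$, in a neighborhood of each $p^0$ with $\eta(p^0)=0$. By continuity, we need only consider $p\in(0,1)^n$. The asymptotic notation below refers to $p\to p^0$.

Let $I=\{i:p_i^0\in\{0,1\}\}$. After exchanging bit values, assume that $p_i^0=0$ for $i\in I$. Every solution that vanishes on $I$ then belongs to $S$. For $i\in I$, put $\eta_i=\mathbb P(X\notin S,\ X_i=1)$, and let $H=(\sum_{i\in I}\eta_i^2/p_i)^{1/2}$. By the Cauchy–Schwarz inequality,

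$$0<\eta\le\sum_{i\in I}\eta_i\le H\Big(\sum_{i\in I}p_i\Big)^{1/2}=o(H).\tag{14}$$

Use the inner product $\langle a,a'\rangle=\sum_ia_ia_i'/(p_i(1-p_i))$ and its norm. Let $\gamma=\mathrm{Cov}(X,1_{X\notin S})$. By (3), $D=\|\gamma\|^2$ and $\nabla\eta\cdot f=\langle\gamma,f\rangle$. We have $\gamma_i=\eta_i-p_i\eta$ for $i\in I$, and $|\gamma_i|\le\eta$ for $i\notin I$. By (14), $\|\gamma\|=(1+o(1))H$. In particular, $D\ge\eta^2$ near $p^0$.

By (1), the vector $v=f+2\gamma$ equals $\mathbb E[(X-Y)J(X,Y)]$, where

$$J(x,y)=\mathrm{sgn}(g(x)-g(y))-1_S(x)+1_S(y).$$

Let $L$ be the set of solutions at Hamming distance at least 2 from $S$. The function $J$ is antisymmetric and bounded by 2. Because $S$ is a summit, $J(x,y)=0$ whenever $y\in S$ and $x\notin L$. Therefore

$$|v_i|=2\,\big|\mathbb E[J(X,Y);X_i=1,Y_i=0]\big|\le4p_i\eta+4\,\mathbb P(X\in L,\ X_i=1).$$

For $i\notin I$, this is at most $8\eta$.

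Now let $i\in I$, and let $x\in L$ with $x_i=1$. Then $x_j=1$ for some $j\in I\setminus\{i\}$, since otherwise flipping bit $i$ would lead into $S$. Flipping bit $j$ gives a solution that is outside $S$ and still has bit $i$ equal to 1. Hence $Pr(x|p)\le\eta_i\,p_j/(1-p_j)=o(\eta_i)$.

It follows that $\|v\|=O(\eta)+o(H)=o(\|\gamma\|)$. Thus $\langle\gamma,f\rangle=-(2+o(1))D$, which proves part 1.

*Part 2.* The function $|h|$ takes each value $1,\dots,16$ once, and $r$ takes each value $1,\dots,32$ once. So $G$ is injective. A point $(z,1)$ is better than all points with last bit 0 if $z\in U$, and worse than all of them otherwise. In decreasing order of $r$, the 14 elements of $U$ are

$$\begin{gathered}10111,\ 11111,\ 11011,\ 11010,\ 11000,\ 00111,\ 01000,\\ 00000,\ 00100,\ 00101,\ 01010,\ 10101,\ 01001,\ 10110 .\end{gathered}$$

Each of them after the first has a neighbor earlier in the list. Also, $U$ is closed under complementing all bits.

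If $g_0(z)<0$, flipping $z_0$ improves $g_0$. If $g_0(z)>0$, Table 1 shows that flipping $x_1$ or $x_2$ improves $g_0$, unless $z$ is one of $11000$, $11011$, $10111$, $01001$, $01010$. These five strings lie in $U$, so setting the last bit to 1 improves $G$ there. Consequently, $(10111,1)$ is the only local maximum of $G$.

On the face $t=0$, the ODE is that of $g_0$. Write $\pi=(p_0,q)$ with $q\in[0,1]^4$. Put $F=f^h$ and $V(q)=\mathbb E[\mathrm{sgn}(h(X)+h(Y))]$, where $X,Y$ are drawn from $q$. Conditioning in (1) on the bits $z_0$ of the two samples gives

$$\dot p_0=2p_0(1-p_0)V(q),\qquad \dot q=(2p_0-1)F(q).\tag{15}$$

In the second equation, the pairs with equal bits contribute $p_0^2F-(1-p_0)^2F$, and the two kinds of pairs with unequal bits cancel.

Let $E_1=\{x:x_3\ne x_4\}$ and $E_2=\{0000,0011,0100,1111\}$. The values of $h$ lie in $[-12,-5]$ on $E_1$, in $[1,4]$ on $E_2$, and in $[13,16]$ elsewhere. Hence

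$$V(q)=1-2Pr(E_1|q)^2-4Pr(E_1|q)Pr(E_2|q).$$

At $q=o$, the two probabilities are $\frac12$ and $\frac14$. By (3), their gradients are $0$ and $-\frac14e_1$. So $V(o)=0$ and $\nabla V(o)=\frac12e_1$.

The ranks of $h$ on $\{x_1=1\}$ are $1,2,3,4,9,13,14,15$, with sum 61. The other ranks have sum 75. By (2), $F_1(o)=-\frac7{64}$, and thus

$$\nabla V(o)\cdot F(o)=-\tfrac7{128}<0 .$$

The field $F$ is therefore transversal to the smooth hypersurface $\{V=0\}$ at $o$. Flowing along $F$ from this hypersurface gives smooth local coordinates $(s,\xi)\in\mathbb R\times\mathbb R^3$ for $q$, centered at $o$. In these coordinates, $F=\partial/\partial s$, $V(0,\xi)=0$ and $\partial_sV\le-c$. Define

$$W(\pi)=-\tfrac12\log\big(4p_0(1-p_0)\big)-\int_0^sV(s',\xi)\,ds'+|\xi|^2 .$$

Along (15), we have $\dot s=2p_0-1$ and $\dot\xi=0$. So $\dot W=(2p_0-1)V-V(2p_0-1)=0$. The three terms of $W$ are comparable to $(p_0-\frac12)^2$, $s^2$ and $|\xi|^2$. Near $o$, we thus have

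$$\nabla W\cdot f^{g_0}=0,\qquad W(o)=0,\qquad W\ge c|\pi-o|^2,\qquad|\nabla W|\le C|\pi-o| .\tag{16}$$

For each small $\xi$, the function $W$ has a nondegenerate minimum at $(p_0,s)=(\frac12,0)$. This is the only nearby stationary point of (15) with that value of $\xi$. The closed level curves around it are therefore periodic orbits. This proves part 2.

*Part 3.* Conditioning in (1) on the last bits of the two samples gives the ODE of $G$:

$$\dot\pi=(1-t)^2f^{g_0}(\pi)+t^2f^r(\pi)+4t(1-t)\,\mathrm{Cov}(Z,1_U(Z)),$$

$$\dot t=2t(1-t)\big(2Pr(U|\pi)-1\big),$$

where $Z$ is drawn from $\pi$.

For each of the five bits, the values of $r$ in Table 1 sum to 264 on each half of the cube. By (2), $f^r(o)=0$. The covariance also vanishes at $o$, by (3), because $U$ is closed under complementation. So the last two terms of $\dot\pi$ are $O(t|\pi-o|)$. By (16), there is $\Lambda>0$ such that $\dot W\le\Lambda tW$ for $\pi$ near $o$ and all $t$.

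We have $2Pr(U|o)-1=-\frac18$. Choose $\varrho$ so small that, for $|\pi-o|\le2\varrho$, the preceding estimates hold and $2Pr(U|\pi)-1\le-\frac1{16}$. There we have $\dot t\le-t/32$ whenever $t\le\frac34$. Choose $\Lambda'$ such that $\Lambda'W\ge1$ for $\varrho\le|\pi-o|\le2\varrho$, and put

$$\Phi(\pi,t)=t+\Lambda'W(\pi)e^{32\Lambda t}.$$

On $\mathcal R$ we have $t<\frac34$, and so $\dot\Phi\le-t/32+\Lambda'e^{32\Lambda t}(\Lambda tW-\Lambda tW)\le0$. ⋄

Part 2 shows where the argument of (Rastegar and Hariri, 2006) fails. Their Theorem 2(2) asserts that all stationary configurations are vertices of $K$. Their equation (36) assumes that $f$ is a gradient, which periodic orbits rule out. Their finite-time ODE approximation and their stability analysis of the vertices are not affected.

The next lemma carries part 1 over to the algorithm.

**Lemma 5.** Let $S$ be a summit, $\theta=1/(4n)$ and $0<\varepsilon\le\varepsilon_0$. For the cGA with margin $b$, started in $B_n$, and every integer $T\ge1$,

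$$\mathbb P\Big(\max_{k\le T}\eta(p(k))\ge\varepsilon\Big)\le\big(e^{\theta\eta(p(0))/\alpha}+Te^{C\Gamma}\big)e^{-\theta\varepsilon/\alpha}.$$

**Proof.** Consider one iteration from a configuration with $\eta\le\varepsilon_0$, and write the change of $\eta$ as $\alpha s$. Since $|\partial_i\eta|\le1$, we have $|s|\le n$. Truncation requires the two samples to differ at a component lying in $\{b,1-b\}$, which has probability at most $2nb$. Without truncation, $s=\nabla\eta\cdot(w-l)+O(\alpha)$. Also,

$$\mathbb E[(\nabla\eta\cdot(w-l))^2]=\mathbb E[(\nabla\eta\cdot(X-Y))^2]=2D .$$

By Theorem 2(1) and $\alpha\le b$, we get $\mathbb E[s]\le-D+Cb$ and $\mathbb E[s^2]\le2D+Cb$. Since $e^a\le1+a+a^2$ for $|a|\le1$,

$$\mathbb E[e^{\theta s}]\le1-\tfrac12\theta D+Cb\le1-\tfrac12\theta\eta^2+Cb .$$

So, for a suitable $C_3$, the expected increment of $e^{\theta\eta/\alpha}$ is nonpositive when $C_3\sqrt b\le\eta\le\varepsilon_0$. When $\eta<C_3\sqrt b$, the next value of $e^{\theta\eta/\alpha}$ is at most $e^{C\Gamma}$.

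Stop the process at time $T$ or when $\eta\ge\varepsilon$, whichever comes first. The expectation of $e^{\theta\eta/\alpha}$ at that time is at most $e^{\theta\eta(p(0))/\alpha}+Te^{C\Gamma}$. Markov's inequality finishes the proof. ⋄

### 4.2 Convergence Results

We first treat the unmodified algorithm. Recall that $P_\alpha(g)$ is the probability that it converges to a local maximum of $g$.

**Theorem 3.**

1. For every $g$, every $\alpha$, and every initial configuration in $((0,1)\cap\alpha\mathbb Z)^n$,
$$P_\alpha(g)\ge e^{-C/\sqrt\alpha}.$$

2. For every $n\ge6$, there is an injective unimodal function $g$ such that, for all sufficiently small $\alpha$,
$$P_\alpha(g)\le e^{-c/\sqrt\alpha}.$$
This holds uniformly over the initial configurations in a fixed neighborhood of $(0.5,\dots,0.5)$.

**Proof.**

*Part 1.* Apply Theorem 1 with $b=\alpha$, so that $\Gamma=\alpha^{-1/2}$. With probability at least $e^{-C/\sqrt\alpha}$, the cGA reaches $x^b$ for a local maximum $x$. Suppose that, for $i=1,\dots,n$, the $i$th subsequent iteration samples first $x$ and then $x$ with bit $i$ flipped. Each of these events has conditional probability at least $\alpha(1-\alpha)^{2n-1}$. The winner is always $x$, so the process is absorbed at $x$. The extra factor is at least $c\alpha^n$, which only changes $C$.

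*Part 2.* First let $n=6$ and $g=G$. Take $\Phi$ and $\mathcal R$ from Theorem 2(3). Let $\beta=a/\sqrt\alpha$, where $a>0$ will be a small constant, and put

$$\Psi(\pi,t)=t\,e^{\beta\Phi(\pi,t)}.$$

We show that $\Psi$ is a supermartingale until the process leaves $\mathcal R$. For small $\alpha$, one iteration from $\mathcal R$ stays in the domain of $\Phi$. Let $\Delta$ be the change of $\Phi$, and let $\alpha\zeta$ be the change of $t$. Taylor's formula and Theorem 2(3) give

$$|\Delta|\le C\alpha,\qquad\mathbb E[\Delta]\le C\alpha^2,\qquad\mathbb E[\zeta]\le-t/32,\qquad\mathbb E|\zeta|=2t(1-t)\le2t .$$

Since $\beta\alpha\to0$, it follows that

$$\begin{aligned}\mathbb E\big[(t+\alpha\zeta)e^{\beta\Delta}\big]&=t\,\mathbb E[e^{\beta\Delta}]+\alpha\,\mathbb E[\zeta]+\alpha\,\mathbb E\big[\zeta(e^{\beta\Delta}-1)\big]\\&\le t\big(1+C\beta\alpha^2+C\beta^2\alpha^2-\alpha/32\big)\\&=t\big(1+\alpha(Ca\sqrt\alpha+Ca^2-1/32)\big).\end{aligned}$$

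This is at most $t$ if $a$ is small enough, as required.

Suppose that $\Phi(p(0))<\frac58$, which holds in a neighborhood of $(0.5,\dots,0.5)$. To converge to the only local maximum $(10111,1)$, the process must leave $\mathcal R$. At that time it must have $t\ge\alpha$, because $t=0$ is absorbing. Then $\Psi\ge\alpha e^{3\beta/4}$. The maximal inequality for nonnegative supermartingales gives

$$P_\alpha(G)\le\alpha^{-1}e^{-\beta/8}\le e^{-c/\sqrt\alpha}$$

for small $\alpha$.

For $n>6$, take $g(y)=G(y_1,\dots,y_6)+\sum_{i>6}2^{-i}y_i$. Since $G$ has integer values, $g$ is injective and unimodal. Moreover, $G$ decides every comparison in which the first six bits differ. The first six components therefore evolve exactly as for $G$, and the same bound holds. ⋄

The failure in Theorem 3 is made permanent by the absorption of a component. A margin prevents absorption, and the next theorem shows that this suffices for every function.

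**Theorem 4.** Let $g:\Omega\to\mathbb R$ be arbitrary.

1. Run the cGA with margin $b$ from any point of $B_n$. Let $0<\varepsilon\le1$, and let $k\ge e^{C\sqrt b/\alpha}$ and $T\ge1$ be integers. With probability at least
$$1-T\exp\Big(-\frac{c\,\varepsilon-C\sqrt b}{\alpha}\Big),$$
there is one summit $S$ such that $Pr(S|p(k'))>1-\varepsilon$ for all $k'$ with $k\le k'\le k+T$.

2. Start from $o$ and run epochs $j=2,3,\dots$, each continuing from the end of the previous one. In epoch $j$, use the step and margin $\alpha_j=b_j=2^{-j}$ for $T_j=\lceil\exp(2^{2j/3})\rceil$ iterations. Then almost surely there is a summit $S$ with $Pr(S|p(k))\to1$. In particular, if $g$ is injective, $p(k)$ converges almost surely to a local maximum of $g$.

**Proof.**

*Part 1.* The algorithms with and without margin agree as long as the latter stays in $B_n$. So Theorem 1 holds for the cGA with margin. Apply it to $\lceil e^{C\Gamma}/\alpha\rceil$ consecutive blocks of iterations. We obtain an integer $T_0\le e^{C_4\Gamma}$ with the following property: from any configuration, the corner of a point of a summit is visited within $T_0$ iterations, except with probability at most $e^{-1/\alpha}$.

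Use this for the $T_0$ iterations before time $k$, and consider the first such visit. The corresponding summit has $\eta\le nb$ at that time, so $e^{\theta\eta/\alpha}\le e^\Gamma$. Apply Lemma 5 from that time, with threshold $\varepsilon_0\varepsilon$ and horizon $T_0+T$. The total failure probability is at most

$$e^{-1/\alpha}+\big(e^\Gamma+(T_0+T)e^{C\Gamma}\big)e^{-\theta\varepsilon_0\varepsilon/\alpha}.$$

This gives the stated bound with $c=\theta\varepsilon_0$ and a larger $C$.

*Part 2.* The box of each epoch is contained in the box of the next. In epoch $j$ we have $\Gamma=2^{j/2}$, so $T_j\ge T_0$ for large $j$. Put $\varepsilon_j=2^{-j/4}$. Call epoch $j$ *good* if both of the following hold.

- The corner of a point of a summit is visited during the epoch. Let $S_j$ be the summit of the first such visit.
- From that visit on, $1-Pr(S_j|p(k))$ stays below $\varepsilon_j$ until the end of epoch $j$, and below $2\varepsilon_j$ throughout epoch $j+1$.

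Apply Lemma 5 once from the visit and once from the start of epoch $j+1$. For large $j$, the probability that epoch $j$ is not good is at most

$$e^{-2^j}+\exp\big(C2^{2j/3}-\theta2^{3j/4}\big).$$

These bounds are summable. By the Borel–Cantelli lemma, almost surely all late epochs are good.

Suppose that $j$ is large and that epochs $j$ and $j+1$ are good. At the first visit in epoch $j+1$, both $S_j$ and $S_{j+1}$ have probability greater than $\frac12$. Distinct summits are disjoint, so $S_j=S_{j+1}$. Hence $S_j$ is eventually a fixed summit $S$, and $Pr(S|p(k))\to1$.

If $g$ is injective, then $S=\{x\}$ for a local maximum $x$. In that case, $Pr(x|p(k))\to1$ means that $p(k)\to x$. ⋄

## 5 Conclusion

A small learning step does not make the cGA converge to a local maximum, even on injective unimodal functions. In every fixed dimension $n\ge6$, the worst-case success probability is $\exp(-\Theta(\alpha^{-1/2}))$. With a fixed small margin $b$, the sampling distribution eventually puts all but $O(\sqrt b)$ of its mass on one summit, except with probability exponentially small in $1/\alpha$. With slowly decreasing parameters, it concentrates on one summit almost surely. These positive results need no assumption on the function.

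Some questions remain. We have not determined the smallest $n$ for which the unmodified algorithm fails. We do not know whether the waiting time $e^{C\sqrt b/\alpha}$ in Theorem 4 is optimal. Finally, our constants grow quickly with $n$, so the results give no efficient runtime bound for growing $n$ and do not cover the customary margin $1/n$.
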